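# Exact Recovery in Low-Rank Global Fréchet Regression with Low-Rank Transport Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In global Fréchet regression for distributional responses, each response is the image of a conditional mean distribution under a random transport map. Low-rank structure has been imposed on the coefficient functions, with error rates of order $n^{-1/2}$ or slower. We ask what happens when the transport maps also have finite rank, and show that the noise can then be removed exactly. Least squares penalized by both ranks returns the true regression function with probability tending to one exponentially fast, although the ranks and both function spaces are unknown. If the responses are recorded to accuracy $\delta$, the error is $O(\delta)$. For generic analytic models with coefficient rank $r$ and noise rank $k$, the separation of signal from noise is unique if and only if $n\ge k+r+2$.

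**Keywords:** Fréchet regression, Wasserstein space, low-rank regularization, random transport maps, exact recovery

## 1 Introduction

Global Fréchet regression relates a random distribution to Euclidean covariates [10]. For distributions on an interval, it models the conditional mean quantile function as an affine function of the covariates. Petersen, Liu and Divani [9] identified the natural error term, a random optimal transport map that acts by composition. Their inference, like the estimation theory in [10], operates at the scale $n^{-1/2}$.

Several regularized versions address large or collinear designs, including variable selection [13] and low-rank approximation of the covariates [12]. Han and Huang [4] constrain the rank of the coefficient functions. They rewrite the transport error as an additive pseudo-error and give a bound with leading term $\sqrt{r(p+M)/n}$, for rank $r$, $p$ covariates and $M$ grid points. In their quantile warping simulation the transport maps also have finite rank, being mixtures of fixed Beta distribution functions. Their analysis does not use this second low-rank structure. We ask how much accuracy it can buy.

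The closest results come from three other areas. Curve registration separates an outer function from an inner warp. Chakraborty and Panaretos [2] prove identifiability when the outer functions have rank one, and give counterexamples at rank two, even with low-rank warps; see also [14]. Our outer functions span at least two dimensions and, being monotone, have no peaks to align. Post-nonlinear mixture models distort each row of a low-rank array by an unknown monotone map. The identifiability theorems in [7, 15] use sources that fill an open set or a simplex, whereas ours trace a single curve. Finally, when both factors are known to be polynomials, classical decomposition theory applies [6, 11]. None of these results covers two unknown function spaces.

In this work, we prove that a second rank penalty, placed on the residual transport maps, reduces the estimation error to zero at a finite sample size. The functions need only one continuous derivative. The result is stable under measurement error, and it recovers fitted distributions when $p$ is exponentially large in $n$. For generic analytic models, we also find the exact number of responses that makes the separation unique. To our knowledge, these are the first guarantees beyond the $n^{-1/2}$ scale for Fréchet regression with non-vanishing noise.

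Section 2 describes the estimator and states the results. Section 3 applies them to the design of [4] and gives two nearby models in which exact recovery is impossible. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model and Estimation

Let $\mathcal H$ be the set of continuous nondecreasing maps of $[0,1]$ onto itself. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $L^2$ norm on $[0,1]$. On quantile functions, these norms give the $\infty$- and $2$-Wasserstein distances.

Let $X\in[0,1]^p$ have mean $\mu$, and let $Y$ be a random distribution on $[0,1]$ with quantile function $Q_Y$. Following [4, 9], we assume
$$Q_Y=T\circ Q(\cdot|X),\qquad Q(u|x)=\alpha(u)+\beta(u)^\top(x-\mu),\qquad E[T(s)\mid X]=s, \tag{2.1}$$
where $T\in\mathcal H$ and $Q(\cdot|x)\in\mathcal H$ for every $x\in[0,1]^p$. We suppose that both factors have finite rank. That is, $\beta=\mathbf B\gamma$ for a $p\times r$ matrix $\mathbf B$, and
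$$Q(\cdot|X)=Q_\xi:=\alpha+\xi^\top\gamma,\qquad T=T_w:=\mathrm{Id}+w^\top\phi. \tag{2.2}$$
Here $\xi=\mathbf B^\top(X-\mu)\in\mathbb R^r$ and $w\in\mathbb R^k$ are random scores. The functions $\gamma_1,\dots,\gamma_r$ and $\phi_1,\dots,\phi_k$ vanish at $0$ and $1$, and form bases of spaces $\Gamma$ and $V$. All of $\alpha,\mathbf B,\Gamma,V,r,k$ are unknown.

**Remark 1.** Suppose $T$ has conditional covariance function $C_T$ for every $x$. The pseudo-error $\varepsilon=Q_Y-Q(\cdot|X)$ is treated in [4] as having a homogeneous covariance. Its conditional covariance, however, is $C_T(Q(u|x),Q(u'|x))$. Under (2.2), the error at $x$ lies in the space $V\circ Q(\cdot|x)$, which moves with $x$. A direction hidden by noise at one covariate value can therefore be visible at another.

Let $(Y_i,X_i)$, $i=1,\dots,n$, be a random sample. We observe the $X_i$ and functions $Q_i^{\rm obs}$ with $\|Q_i^{\rm obs}-Q_{Y_i}\|\le\delta$. The level $\delta\ge0$ is known, and the perturbations are otherwise arbitrary.

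A *candidate* is a function $q(u|x)=b_0(u)+\sum_{j=1}^p b_j(u)x_j$ with $q(\cdot|x)\in\mathcal H$ for all $x\in[0,1]^p$. Its rank is $\operatorname{rank}(q)=\dim\operatorname{span}(b_1,\dots,b_p)$. Its *transport rank* is
$$\operatorname{trank}_\delta(q)=\min\Big\{\dim\operatorname{span}_{i\le n}(\tilde T_i-\mathrm{Id}):\ \tilde T_i\in C[0,1],\ \ \|\tilde T_i\circ q(\cdot|X_i)-Q^{\rm obs}_i\|\le\delta\ \text{ for all } i\Big\},$$
with $\min\emptyset=\infty$. For $\delta=0$, this is the rank of the residual transport maps, centered at the identity. For $\lambda>0$, consider the problem
$$\operatorname*{Minimize}_{q}\quad\frac1n\sum_{i=1}^n\big\|Q_i^{\rm obs}-q(\cdot|X_i)\big\|_2^2+\lambda\big\{\operatorname{rank}(q)+\operatorname{trank}_\delta(q)\big\}. \tag{2.3}$$
Let $\widehat Q$ be any candidate whose objective is within $\lambda/4$ of the infimum, and let $\hat\beta$ be its vector of slopes.

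**Remark 2.** Under (A1) below, the $Q_{Y_i}$ have a common Lipschitz constant $L$. Recording them on $M$ equally spaced points gives $\delta=L/M$. If each $Y_i$ is observed through $m$ independent draws, the Dvoretzky–Kiefer–Wolfowitz inequality [8] gives $\delta=L\sqrt{\log n/m}$ with probability at least $1-2/n$. The level $\delta$ also covers transport maps that differ from $T_w$ by at most $\delta$.

### 2.2 Theory

We use the following assumptions.

- **(A1)** $r,k\ge1$, the functions $\alpha,\gamma_j,\phi_l$ belong to $C^1[0,1]$, and $\alpha'>0$.
- **(A2)** No nonzero element of $V$ is affine on a subinterval of $[0,1]$.
- **(A3)** The vector $z=(\xi,w)$ has a Lebesgue density on $\mathbb R^{r+k}$ that is positive near the origin.

Assumption (A2) holds whenever the $\phi_l$ are analytic. The scores $\xi$ and $w$ may be dependent, and the noise need not be small.

**Theorem 2.1.** *Suppose (A1)–(A3) hold, and fix $\tau\in(0,1)$. There are constants $c,C,\lambda_0>0$, depending only on $\tau$, $(\alpha,\gamma,\phi)$ and the law of $z$, with the following property. If $0<\lambda\le\lambda_0$ and $0\le\delta\le\lambda/16$, then with probability at least $1-Cp\,e^{-cn\lambda^2}$ every choice of $\widehat Q$ satisfies:*

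1. *$\operatorname{rank}(\widehat Q)=r$ and $\operatorname{trank}_\delta(\widehat Q)=k$.*
2. *$\|\widehat Q(\cdot|X_i)-Q(\cdot|X_i)\|\le C\delta$ for at least $(1-\tau)n$ indices $i$.*
3. *If $\delta=0$, then for every $i$ we have $\widehat Q(\cdot|X_i)\in\alpha+\Gamma$ and $Q_{Y_i}=\widehat T_i\circ\widehat Q(\cdot|X_i)$ with $\widehat T_i\in\mathrm{Id}+V$.*

*The same holds if (2.3) is restricted to any class of candidates containing $Q$.*

For fully observed responses, the fitted distributions in part 2 have no error. The constants depend on $p$ only through the law of $z$. When that law and $(\alpha,\gamma,\phi)$ are fixed, any $\lambda\to0$ with $n\lambda^2/\log(2p)\to\infty$ is a valid choice. Exact fitted values in turn determine the coefficients.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose also that $X$ has a Lebesgue density.*

1. *If $\delta=0$ and $p+1\le(1-\tau)n$, then with probability at least $1-Cp\,e^{-cn\lambda^2}$,*
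$$\hat\beta=\beta\quad\text{and}\quad\widehat Q(\cdot|x)=Q(\cdot|x)\ \text{ for all }x\in[0,1]^p.$$
2. *If $\delta=0$, at most $p_0$ of the $\beta_j$ are nonzero, and (2.3) is restricted to such candidates, then the same conclusion holds when $2p_0+1\le(1-\tau)n$.*
3. *If the law of $(Y,X)$ is fixed and $n\lambda^2\to\infty$, there is a constant $C'$ such that $\sup_u|\hat\beta(u)-\beta(u)|\le C'\delta$ with probability tending to one.*

By Remark 2, the error on a grid of $M$ points is $O(1/M)$, with no additional $n^{-1/2}$ term.

We next ask how few responses determine the separation. Let $\mathcal D$ be the set of elements of $\mathcal H$ that are real-analytic on $[0,1]$ and have positive derivative. A *$(k,r)$-factorization* of the sample is a representation $Q_{Y_i}=\tilde T_i\circ\tilde Q_i$, $i\le n$, with $\tilde T_i,\tilde Q_i\in\mathcal D$ and
$$\dim\operatorname{span}_{i\le n}(\tilde T_i-\mathrm{Id})\le k,\qquad \dim\operatorname{aff}_{i\le n}(\tilde Q_i)\le r.$$
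This definition does not involve the covariates. We add a genericity assumption.

- **(A4)** The functions $\alpha,\gamma_j,\phi_l$ are analytic on $[0,1]$, $\gamma'(0)\neq0$, and their Taylor coefficients at $0$ of orders at least two are jointly algebraically independent over $\mathbb Q$.

Any analytic functions satisfy (A4) almost surely after an arbitrarily small random perturbation. For example, add to each an independent copy of $u(1-u)\sum_{m\ge0}\omega_mu^m/m!$, with $\omega_m$ independent and uniform on a short interval. Every finite set of Taylor coefficients of positive order then has a joint density.

**Theorem 2.3.** *Suppose (A1) and (A4) hold and $z$ has a Lebesgue density. If $n\ge k+r+2$, then almost surely the true factorization is the only $(k,r)$-factorization of the sample. If $n\le k+r+1$, then almost surely there is another one.*

Thus $k+r+2$ responses determine their own conditional means, for every $p$. The low rank of $\beta$ is what makes this threshold independent of $p$. When both theorems apply and $\delta=0$, part 3 of Theorem 2.1 provides a $(k,r)$-factorization, so all $n$ fitted distributions are exact.

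## 3 Examples

**Quantile warping.** In the first simulation design of [4], $\alpha=\mathrm{Id}$ and $\Gamma$ consists of the polynomials of degree at most $r+1$ that vanish at $0$ and $1$. The map $T$ is a mixture of the $\mathrm{Beta}(l+1,51-l)$ distribution functions, $l=0,\dots,50$, with uniform Dirichlet weights. These functions are the vertices of a $50$-dimensional simplex with barycenter $\mathrm{Id}$. The covariates are independent of $T$ and have a positive density on the open cube. Hence (A1)–(A3) hold with $k=50$, for any draw of the coefficients that has rank $r$ and is monotone on the cube. For fixed $p$ and small fixed $\lambda$, fully observed responses give $P(\hat\beta\ne\beta)=O(e^{-c'n})$ for some $c'>0$.

Here too all $n$ fitted values are exact, by the approximate-root argument of polynomial decomposition [6]. Almost surely $Q_Y$ has degree $51(r+1)$; let $\ell$ be its leading coefficient. If $Q_Y=\tilde T\circ\tilde Q$ with $\tilde T\in\mathrm{Id}+V$ and $\tilde Q\in\alpha+\Gamma$, both factors have maximal degree. Therefore
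$$(Q_Y(u)/\ell)^{1/51}=c_1\tilde Q(u)+c_0+O(1/u)\qquad(u\to\infty),$$
with $c_1\neq0$. Together with $\tilde Q(0)=0$ and $\tilde Q(1)=1$, this determines $\tilde Q$. This formula requires knowing that the factors are polynomials, which the estimator (2.3) does not.

**Additive errors.** Suppose instead that $Q_Y=Q(\cdot|X)+\zeta\gamma_1$, with $\partial_uQ$ bounded away from zero. Let $\zeta$ be centered and independent of $X$, with a density of finite Fisher information on a short interval. Then (2.1) holds with $T=\mathrm{Id}+\zeta\,\gamma_1\circ Q(\cdot|X)^{-1}$, and the pseudo-error has rank one.

Replacing $\beta_1$ by $\beta_1+t\gamma_1$ shifts $\zeta$ by $t$ times the first centered covariate. The squared Hellinger distance is $O(t^2)$ per observation, so Le Cam's two-point bound gives a minimax error of order at least $n^{-1/2}$. This family is also dominated, and the events $\{\hat t=t\}$ are disjoint. Any estimator therefore has probability zero of being exact, for all but countably many $t$. So the finite rank of $T$ cannot be replaced by finite rank of the pseudo-error.

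**No covariate effect.** Let $\beta=0$ and $k=1$, so that $Q_Y=\alpha+w\,\phi\circ\alpha$. For small $t$, put $\alpha_t=\alpha+t\,\phi\circ\alpha$ and $\phi_t=\phi\circ\alpha\circ\alpha_t^{-1}$. These parameters give the response $\alpha+(w+t)\,\phi\circ\alpha$. This is again a location family, so the Fréchet mean cannot be recovered exactly. The condition $r\ge1$ is therefore necessary: it is the covariate effect that makes the noise removable.

## 4 Conclusion

Finite-rank transport noise behaves very differently from finite-rank additive noise. When it is composed with a nonconstant low-rank regression function, finitely many responses identify both factors, and a least squares criterion with two rank penalties finds them. For generic analytic models, uniqueness begins at exactly $k+r+2$ responses.

The results have limitations. The constants in Theorem 2.1 come from a compactness argument, so they are not explicit and may be very large when $k$ is large. The theorem applies to each model separately and is not a uniform minimax statement. Problem (2.3) is nonconvex, and we give no efficient algorithm for it. Theorem 2.3 concerns uniqueness among analytic factorizations and makes no claim of stability at the threshold. Explicit constants, efficient computation and noise with slowly decaying spectrum remain open.

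## A Appendix

### A.1 Technical Lemmas

Write $\theta=(\alpha,\gamma,\phi)$. The norm of a tuple of functions is the largest supremum norm of its components. Since $\alpha'>0$, the set $\Xi=\{\xi:\min Q_\xi'>0\}$ is the interior of the compact convex set $\{\xi:Q_\xi\in\mathcal H\}$. Hence $\xi\in\Xi$ almost surely. In the same way, $w$ is bounded and $T_w'>0$ almost surely.

For $z=(\xi,w)\in\Xi\times\mathbb R^k$, let $Z_z=T_w\circ Q_\xi$, where $T_w$ is now allowed to be non-monotone. The map $z\mapsto Z_z\in C[0,1]$ is continuously differentiable, with derivative
$$D_z(\dot\xi,\dot w)=(T_w'\circ Q_\xi)\,\dot\xi^\top\gamma+(\dot w^\top\phi)\circ Q_\xi .$$
Call $z$ *regular* if $D_z$ is injective. Assumptions (A1)–(A3) hold throughout this subsection.

The first lemma uses the idea behind landmark registration [5], that warping preserves critical values. The observed maps have no critical points, so we pass to a non-monotone element of $\mathrm{Id}+V$.

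**Lemma A.1.** *There is $w_*\in\mathbb R^k$ such that*
$$f\in V,\quad g\in C[0,1],\quad f+T_{w_*}'g=0\quad\Longrightarrow\quad f=g=0. \tag{A.1}$$
*If $g$ is restricted to a given finite-dimensional subspace of $C[0,1]$, then (A.1) holds with almost every $w$ in place of $w_*$. The regular points form an open subset of $\Xi\times\mathbb R^k$ of full measure, which contains $\Xi\times\{w_*\}$.*

*Proof.* For nonzero $f\in V$, integration by parts gives $\int_0^1(1-s)ff'\,ds=\frac12\int_0^1f^2\,ds>0$. The matrix with entries $\int_0^1(1-s)\phi_l\phi_m'\,ds$ is therefore nonsingular. By Andréief's identity [1], its determinant equals
$$\frac1{k!}\int_{[0,1]^k}\det[\phi_l(s_j)]\,\det[\phi_l'(s_j)]\,\prod_{j=1}^k(1-s_j)\,ds_1\cdots ds_k .$$
So there are points $s_1,\dots,s_k$ at which both determinants are nonzero. The second determinant lets us choose $w_*$ with $T_{w_*}'(s_j)=0$ for all $j$.

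If $f+T_{w_*}'g=0$, then $f(s_j)=0$ for all $j$, and the first determinant gives $f=0$. By (A2), the zero set of $T_{w_*}'$ has empty interior, so $g=0$.

For linearly independent $g_1,\dots,g_m$, the $L^2$ Gram determinant of $\phi_1,\dots,\phi_k,T_w'g_1,\dots,T_w'g_m$ is a polynomial in $w$ that is nonzero at $w_*$. This proves the second statement. The third follows by taking the subspace $\Gamma\circ Q_\xi^{-1}$ and applying Fubini's theorem, with openness coming from the continuity of $D_z$. ∎

The next proof differentiates a functional equation twice, as is customary for post-nonlinear models [7, 15].

**Lemma A.2.** *Let $U\subset\Xi$ be an open ball, and let $h,\dot\alpha,\dot\gamma_1,\dots,\dot\gamma_r\in C[0,1]$ satisfy*
$$g_\xi:=h\circ Q_\xi-\dot\alpha-\xi^\top\dot\gamma\in\Gamma\qquad(\xi\in U). \tag{A.2}$$
*Then $h$ is affine on $\alpha(J)$ for every component $J$ of $\{u:\gamma(u)\ne0\}$.*

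*Proof.* Since $\gamma$ vanishes at the endpoints of $J$, each $Q_\xi$ maps $J$ onto $I=\alpha(J)$.

We first show that $h\in C^\infty(I)$. Extend $h$ continuously to $\mathbb R$, and let $\varphi$ be a smooth probability density with compact support in $U$ and mean $\bar\xi$. A change of variables shows that $(a,v)\mapsto\int h(a+\xi^\top v)\varphi(\xi)\,d\xi$ is smooth where $v\neq0$. Averaging (A.2) against $\varphi$ thus gives $\dot\alpha+\bar\xi^\top\dot\gamma\in C^1(J)$. Since $\bar\xi\in U$ is arbitrary, $\dot\alpha$ and $\dot\gamma$ are $C^1$ on $J$. Hence $h\in C^1(I)$, and
$$h'(Q_\xi(u))=\frac{\dot\alpha'(u)+\xi^\top\dot\gamma'(u)+g_\xi'(u)}{Q_\xi'(u)}\qquad(u\in J).$$
If $h\in C^m(I)$, then (A.2) shows that $\xi\mapsto g_\xi|_J$ is a $C^m$ map into the finite-dimensional space $\Gamma|_J$. The right side above is then $C^m$ in $\xi$. Since $\gamma(u)\neq0$, this gives $h'\in C^m(I)$. By induction, $h\in C^\infty(I)$.

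Differentiating (A.2) in $\xi_i$ and $\xi_j$ gives $h''(Q_\xi)\gamma_i\gamma_j\in\Gamma|_J$. Fix $i$ and $\xi$. There is then a matrix $R$ such that
$$h''(Q_\xi(u))\,\gamma_i(u)\,\gamma(u)=R\,\gamma(u)\qquad(u\in J).$$
The continuous function $h''(Q_\xi)\gamma_i$ takes its values among the eigenvalues of $R$. It therefore equals a constant $\kappa(\xi)$ on $J$.

Suppose $\kappa(\xi)\neq0$ for some $\xi$. Then $\gamma_i$ has no zero on $J$, the function $\psi=1/h''$ is smooth on $I$, and $\psi(Q_\xi(u))=\gamma_i(u)/\kappa(\xi)$ for all nearby $\xi$. Differentiating in $\xi_i$ and cancelling $\gamma_i(u)$ shows that $\psi'(Q_\xi(u))$ does not depend on $u$. So $\psi$ is affine. It also tends to zero at both ends of $I$, which forces $\psi=0$, a contradiction.

Hence $h''(Q_\xi)\gamma_i=0$ on $J$ for every $i$, and $h''=0$ on $I$. ∎

For a tuple $\dot\theta=(\dot\alpha,\dot\gamma,\dot\phi)$ of continuous functions, define
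$$\Lambda_z\dot\theta=(T_w'\circ Q_\xi)(\dot\alpha+\xi^\top\dot\gamma)+(w^\top\dot\phi)\circ Q_\xi .$$

**Lemma A.3.** *Let $U\subset\Xi$ and $U'\subset\mathbb R^k$ be open balls. If $\Lambda_z\dot\theta\in\operatorname{range}(D_z)$ for a dense set of $z\in U\times U'$, then $\dot\alpha,\dot\gamma_j\in\Gamma$ and $\dot\phi_l\in V$ for all $j,l$.*

*Proof.* The Gram determinant of $\Lambda_z\dot\theta$ and the $r+k$ columns of $D_z$ is continuous in $z$ and polynomial in $w$. It therefore vanishes on $U\times\mathbb R^k$. Put $G_\xi=\Gamma\circ Q_\xi^{-1}$ and $v_\xi=(\dot\alpha+\xi^\top\dot\gamma)\circ Q_\xi^{-1}$. At every regular point of $U\times\mathbb R^k$, we obtain
$$T_w'v_\xi+w^\top\dot\phi\in V+T_w'G_\xi . \tag{A.3}$$

Take $w=w_*$. For each $\xi\in U$ there are $f_\xi\in V$ and $h_\xi\in v_\xi+G_\xi$ with $f_\xi+T_{w_*}'h_\xi=-w_*^\top\dot\phi$. By (A.1), $h_\xi=h$ does not depend on $\xi$. Thus (A.2) holds, and we may replace $v_\xi$ by $h$ in (A.3).

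Let $U_0$ be a countable dense subset of $U$. For almost every $w$, Lemma A.1 applies simultaneously to all the spaces $G_\xi+G_{\xi'}$ with $\xi,\xi'\in U_0$. For such $w$, the representation
$$T_w'h+w^\top\dot\phi=f+T_w'g,\qquad f\in V,\quad g\in G_\xi,$$
is the same for all $\xi\in U_0$. Hence $g\circ Q_\xi\in\Gamma$ for all $\xi\in U_0$, and by continuity for all $\xi\in U$. It follows that $g(\alpha(u))=0$ whenever $\gamma(u)=0$. By Lemma A.2, $g$ is affine on each remaining interval, so $g=0$.

We have shown that $T_w'h+w^\top\dot\phi\in V$ for almost every $w$, and hence for every $w$. Taking $w=0$ gives $h\in V$. Since $r\ge1$, Lemma A.2 shows that $h$ is affine on some interval, so $h=0$ by (A2). Therefore $\dot\phi_l\in V$, and (A.2) gives $\dot\alpha,\dot\gamma_j\in\Gamma$. ∎

For $0\le\delta\le\eta$, call $(\tilde T,\tilde Q)\in C[0,1]\times\mathcal H$ an *$(\eta,\delta)$-fit* of $z$ if $\|\tilde Q-Q_\xi\|\le\eta$ and $\|\tilde T\circ\tilde Q-Z_z\|\le\delta$. Because $\tilde Q$ is onto, such a fit satisfies
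$$\|\tilde T-T_w\|=\|\tilde T\circ\tilde Q-T_w\circ\tilde Q\|\le\delta+\|T_w'\|\,\eta . \tag{A.4}$$

**Lemma A.4.** *For each compact set $K$ of regular points, there are $\eta,C>0$ with the following property. Let $\tilde\theta=(\tilde\alpha,\tilde\gamma,\tilde\phi)$ be continuous with $\Delta=\|\tilde\theta-\theta\|\le\eta$. If $\tilde T=\mathrm{Id}+\tilde w^\top\tilde\phi$ and $\tilde Q=\tilde\alpha+\tilde\xi^\top\tilde\gamma$ form an $(\eta,\delta)$-fit of some $z\in K$, then $\tilde z=(\tilde\xi,\tilde w)$ satisfies*
$$|\tilde z-z|+\|\tilde Q-Q_\xi\|\le C(\Delta+\delta).$$

*Proof.* We have
$$\begin{aligned}\tilde Q-Q_\xi&=(\tilde\alpha-\alpha)+\xi^\top(\tilde\gamma-\gamma)+(\tilde\xi-\xi)^\top\tilde\gamma,\\ \tilde T-T_w&=w^\top(\tilde\phi-\phi)+(\tilde w-w)^\top\tilde\phi .\end{aligned}\tag{A.5}$$
For small $\eta$, each of the families $\tilde\gamma$ and $\tilde\phi$ is uniformly linearly independent. So (A.4) and (A.5) give $|\tilde z-z|=O(\eta)$, and in particular $\tilde\xi\in\Xi$.

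Since $T_{\tilde w}$ is uniformly Lipschitz, $\|Z_{\tilde z}-\tilde T\circ\tilde Q\|=O(\Delta)$. Hence $\|Z_{\tilde z}-Z_z\|=O(\Delta+\delta)$. On the other hand, $D_z$ is continuous and is injective on $K$, so $\|Z_{\tilde z}-Z_z\|\ge c|\tilde z-z|$ for small $\eta$. This bounds $|\tilde z-z|$, and (A.5) then bounds $\|\tilde Q-Q_\xi\|$. ∎

The last lemma shows that finitely many responses determine both function spaces.

**Lemma A.5.** *There are points $z_1^\circ,\dots,z_N^\circ$ in the support of $z$ and constants $\eta,C>0$ with the following property. Let $|z_i-z_i^\circ|\le\eta$, and let $(\tilde T_i,\tilde Q_i)$ be an $(\eta,\delta)$-fit of $z_i$ for each $i\le N$. Suppose the $\tilde Q_i$ lie in an affine subspace $\tilde{\mathcal A}$ of $C[0,1]$, the $\tilde T_i-\mathrm{Id}$ lie in a linear subspace $\tilde V$, and $\dim\tilde{\mathcal A}+\dim\tilde V\le r+k$. Then $\dim\tilde{\mathcal A}=r$, $\dim\tilde V=k$, and there is $\tilde\theta$ such that*
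$$\tilde{\mathcal A}=\tilde\alpha+\operatorname{span}(\tilde\gamma),\qquad\tilde V=\operatorname{span}(\tilde\phi),\qquad\|\tilde\theta-\theta\|\le C\delta .$$

*Proof.* **Step 1: choice of points.** Take open balls $U\subset\Xi$ and $U'$ about the origin such that, on $U\times U'$, the density of $z$ is positive and $\frac12\le T_w'\le2$. All points will be regular points of $U\times U'$.

Choose $k$ points, indexed by $l\in I_1$, whose $w_l^\circ$ form a basis of $\mathbb R^k$. Then choose $r+1$ points, indexed by $j\in I_0$, whose $\xi_j^\circ$ are affinely independent. Write
$$w_j^\circ=\sum_{l\in I_1}a_{jl}w_l^\circ,\qquad \xi_l^\circ=\sum_{j\in I_0}b_{lj}\xi_j^\circ,\qquad\sum_{j\in I_0}b_{lj}=1,$$
and put $\bar a=\max_j\sum_l|a_{jl}|$ and $\bar b=\max_l\sum_j|b_{lj}|$. Regular points are dense. We can therefore keep the $\xi_j^\circ$ near the vertices of a fixed simplex and take the $w_j^\circ$ so small that
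$$4\bar a\bar b<1. \tag{A.6}$$
Extend these points to a dense sequence $(z_i^\circ)_{i\ge1}$ of regular points of $U\times U'$.

**Step 2: normalization.** If the lemma is false, then for every large $\nu$ there is a counterexample with $N=C=\nu$ and $\eta=1/\nu$. We suppress the dependence of its data on $\nu$. Define $\tilde\theta$ by the linear equations
$$\tilde Q_j=\tilde\alpha+\xi_j^\top\tilde\gamma\quad(j\in I_0),\qquad\tilde T_l=\mathrm{Id}+w_l^\top\tilde\phi\quad(l\in I_1).$$
By (A.4), $\Delta=\|\tilde\theta-\theta\|\to0$. For large $\nu$, each of the families $\tilde\gamma$ and $\tilde\phi$ is then linearly independent. The dimension bound forces them to generate $\tilde{\mathcal A}$ and $\tilde V$. So only the last inequality of the lemma can fail, and $\Delta>\nu\delta$.

Put
$$\dot\theta^\nu=\frac{\tilde\theta-\theta}{\Delta},\qquad q_i^\nu=\frac{\tilde Q_i-Q_{\xi_i}}{\Delta},\qquad t_i^\nu=\frac{\tilde T_i-T_{w_i}}{\Delta}.$$
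Let $\tilde z_i$ be the scores of $(\tilde T_i,\tilde Q_i)$ with respect to $\tilde\theta$. For fixed $i$, Lemma A.4 shows that $(\tilde z_i-z_i)/\Delta$ is bounded. Along a diagonal subsequence, it converges for every $i$ to some $\dot z_i=(\dot\xi_i,\dot w_i)$. By construction, $\dot\xi_j=0$ for $j\in I_0$ and $\dot w_l=0$ for $l\in I_1$. From (A.5),
$$q_i^\nu=\dot\alpha^\nu+\xi_i^{\circ\top}\dot\gamma^\nu+\dot\xi_i^\top\gamma+o(1),\qquad t_i^\nu=w_i^{\circ\top}\dot\phi^\nu+\dot w_i^\top\phi+o(1), \tag{A.7}$$
where $o(1)$ refers to the supremum norm. Dividing $\tilde T_i\circ\tilde Q_i-Z_{z_i}$ by $\Delta$ and using the uniform continuity of $\phi'$, we also get
$$t_i^\nu\circ\tilde Q_i+(T'_{w_i^\circ}\circ Q_{\xi_i^\circ})\,q_i^\nu=o(1). \tag{A.8}$$

**Step 3: compactness.** For a bounded sequence $f=(f^\nu)$ in $C[0,1]$, let
$$\chi(f)=\lim_{\epsilon\downarrow0}\ \limsup_{\nu\to\infty}\ \sup_{|s-s'|\le\epsilon}|f^\nu(s)-f^\nu(s')| .$$
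This is a seminorm that vanishes exactly on equicontinuous sequences. For a fixed continuous function $g>0$, we have $(\min g)\chi(f)\le\chi(gf)\le(\max g)\chi(f)$.

The maps $\tilde Q_i$ are onto and converge uniformly to a homeomorphism, so $\chi(t_i\circ\tilde Q_i)=\chi(t_i)$. Hence (A.8) gives $\frac12\chi(q_i)\le\chi(t_i)\le2\chi(q_i)$. By (A.7), the sequences $t_j^\nu-\sum_la_{jl}t_l^\nu$ and $q_l^\nu-\sum_jb_{lj}q_j^\nu$ converge uniformly. Therefore
$$\max_{j\in I_0}\chi(q_j)\le2\max_{j\in I_0}\chi(t_j)\le2\bar a\max_{l\in I_1}\chi(t_l)\le4\bar a\max_{l\in I_1}\chi(q_l)\le4\bar a\bar b\max_{j\in I_0}\chi(q_j).$$
By (A.6), all these quantities vanish. By (A.7), $\dot\theta^\nu$ is then equicontinuous. The Arzelà–Ascoli theorem gives a subsequential limit $\dot\theta$ with $\|\dot\theta\|=1$.

**Step 4: contradiction.** In the limit, (A.7) and (A.8) give $\Lambda_{z_i^\circ}\dot\theta+D_{z_i^\circ}\dot z_i=0$ for all $i$. By Lemma A.3, $\lim q_i^\nu\in\Gamma$ and $\lim t_i^\nu\in V$. Since $z_i^\circ$ is regular, (A.8) forces both limits to vanish. Thus $\dot\alpha+\xi_j^{\circ\top}\dot\gamma=0$ for $j\in I_0$, and $w_l^{\circ\top}\dot\phi=0$ for $l\in I_1$. This gives $\dot\theta=0$, a contradiction. ∎

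### A.2 Proofs of Theorems

#### A.2.1 Proof of Theorem 2.1

We first localize $\widehat Q$ by the standard argument for least squares over an $\ell_1$ ball [3]. A candidate takes values in $[0,1]$ on the cube, so $b_0(u)\in[0,1]$ and $\sum_{j\ge1}|b_j(u)|\le1$. Put $X_{i0}=1$, $\varepsilon_i=Q_{Y_i}-Q(\cdot|X_i)$, and
$$S=\int_0^1\max_{0\le j\le p}\Big|\frac1n\sum_{i=1}^nX_{ij}\varepsilon_i(u)\Big|\,du .$$
Given the covariates, each summand is centered and lies in an interval of length at most one. Jensen's inequality and Hoeffding's lemma give $Ee^{vS}\le2(p+1)e^{v^2/(8n)}$ for $v>0$. Hence $S\le\lambda/48$ outside an event of probability at most $2(p+1)e^{-2n(\lambda/48)^2}$.

Let $d_i=\widehat Q(\cdot|X_i)-Q(\cdot|X_i)$. When $S\le\lambda/48$, the least squares term in (2.3) at $\widehat Q$, minus its value at $Q$, is at least
$$\frac1n\sum_i\|d_i\|_2^2-6S-2\delta\ \ge\ \frac1n\sum_i\|d_i\|_2^2-\frac\lambda4 .$$
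The penalty at $Q$ is at most $\lambda(r+k)$. Since ranks are integers, comparing the two objectives gives
$$\operatorname{rank}(\widehat Q)+\operatorname{trank}_\delta(\widehat Q)\le r+k,\qquad\frac1n\sum_i\|d_i\|_2^2\le\lambda(r+k+1). \tag{A.9}$$

Let $L$ be a common Lipschitz constant for the $Q(\cdot|X_i)$. If $d_i(u)=h>0$, then $u+h/L\le1$, and monotonicity gives $d_i(v)\ge h-L(v-u)$ on $[u,u+h/L]$. The case $d_i(u)<0$ is symmetric. Thus
$$\|d_i\|^3\le3L\|d_i\|_2^2 . \tag{A.10}$$

By Lemma A.1, there is a compact set $K$ of regular points with $P(z\notin K)\le\tau/4$. Let $\eta$ be small enough for Lemma A.4 on $K$ and for Lemma A.5. Put $\pi_0=\min_{j\le N}P(|z-z_j^\circ|\le\eta)>0$. By Hoeffding's inequality, both of the following hold outside an event of probability at most $Ce^{-cn}$:

- each of the $N$ balls $\{|z-z_j^\circ|\le\eta\}$ contains at least $\pi_0n/2$ sample scores;
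- at most $\tau n/2$ sample scores lie outside $K$.

By (A.9) and (A.10), at most $3L\lambda(r+k+1)n/\eta^3$ indices have $\|d_i\|>\eta$. Choose $\lambda_0\le1$ so small that this number is below $\min(\pi_0,\tau)n/2$ and $2\delta\le\eta$.

Let $\widehat T_1,\dots,\widehat T_n$ attain $\operatorname{trank}_\delta(\widehat Q)$. Whenever $\|d_i\|\le\eta$, the pair $(\widehat T_i,\widehat Q(\cdot|X_i))$ is an $(\eta,2\delta)$-fit of $z_i$. Each of the $N$ balls contains such a $z_i$. Apply Lemma A.5 to these points, with
$$\tilde{\mathcal A}=\widehat Q(\cdot|0)+\operatorname{span}(\hat\beta_1,\dots,\hat\beta_p),\qquad\tilde V=\operatorname{span}_{i\le n}(\widehat T_i-\mathrm{Id}).$$
The dimension condition holds by (A.9). We obtain part 1, together with generators satisfying $\|\tilde\theta-\theta\|\le2C\delta$. For $\delta=0$, this is part 3.

After decreasing $\lambda_0$ so that $2C\delta\le\eta$, Lemma A.4 applies to every $i$ with $z_i\in K$ and $\|d_i\|\le\eta$. There are at least $(1-\tau)n$ such indices, which proves part 2. The objective at $\widehat Q$ was compared only with the objective at $Q$, so the proof also covers restricted classes of candidates. ∎

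#### A.2.2 Proof of Corollary 2.2

Let $v(u)\in\mathbb R^{p+1}$ be the coefficient vector of the affine function $x\mapsto\widehat Q(u|x)-Q(u|x)$. Almost surely, every square submatrix of the design matrix with rows $(1,X_i^\top)$ is nonsingular. For $\delta=0$, at least $(1-\tau)n$ of these rows are orthogonal to $v(u)$. The vector $v(u)$ has at most $p+1$ nonzero entries, or at most $2p_0+1$ in the sparse case. So $v(u)=0$, which proves parts 1 and 2.

For part 3, take $\tau\le1/2$. By compactness of the unit sphere, there is $c_0>0$ such that every slab $\{x:|(1,x^\top)v|\le c_0|v|\}$ with $v\ne0$ has probability at most $1/4$. Slabs form a VC class, so with probability tending to one each contains fewer than $n/2$ of the $X_i$. If $v(u)\neq0$, some index from part 2 of Theorem 2.1 therefore lies outside its slab. This gives $|v(u)|\le C\delta/c_0$. For $\tau>1/2$, replace $1/4$ by $(1-\tau)/2$ and $n/2$ by $(1-\tau)n$. ∎

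#### A.2.3 Proof of Theorem 2.3

Almost surely the true factors belong to $\mathcal D$, and $T_{w_1}\ne\mathrm{Id}$. Suppose $n\le k+r+1$. Take $(\tilde T_i,\tilde Q_i)=(\mathrm{Id},Q_{Y_i})$ for $i\le r+1$, and $(\tilde T_i,\tilde Q_i)=(Q_{Y_i}\circ Q_{Y_1}^{-1},Q_{Y_1})$ for the at most $k$ remaining indices. This is a second $(k,r)$-factorization.

Now let $n\ge k+r+2$, and put $d=k+r+1$. Collect the true factors into $\mathbb R^n$-valued functions with Taylor series $Q(u)=\sum_{m\ge1}q_mu^m$ and $T(s)=\sum_{m\ge1}t_ms^m$. Products, quotients, powers and compositions of vectors are taken coordinatewise.

Let $A$ and $W$ be the column spaces of the matrices with rows $(1,\xi_i^\top)$ and $w_i^\top$. For $m\ge2$ we have $(q_m,t_m)\in A\times W$. Its coordinate vector $x_m\in\mathbb R^d$, with respect to those columns, consists of the $m$th Taylor coefficients of $(\alpha,\gamma,\phi)$. Put $a=t_1$ and $b=q_1$, which have positive entries, and $L_m=aA+b^mW$.

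**Step 1: general position.** Almost surely, all maximal minors of the two matrices are nonzero. Since $\gamma'(0)\ne0$, the products $b_S=\prod_{i\in S}b_i$ with $|S|=k$ are also almost surely distinct. We work on this event, which has two consequences.

*(F1) For large $m$, the sum $L_m=aA+b^mW$ is direct. A vector that lies in $L_m$ for all large $m$ lies in $aA$.*

To see this, take $y\notin aA$ and form the matrix $[y,\,aA,\,b^mW]$ from the bases above. Choose $r+2$ rows on which $[y,aA]$ is nonsingular, and any $k$ further rows. This is possible because $n\ge k+r+2$. Laplace expansion along the last $k$ columns writes the corresponding minor as $\sum_Sc_Sb_S^m$, with some $c_S\neq0$. The minor is thus nonzero for all large $m$, which proves both claims.

*(F2) If $v\in\mathbb R^n$ satisfies $vA\subset A$, then all entries of $v$ are equal.*

Otherwise, a polynomial in $v$ is the indicator of a nonempty proper subset $S$ of the coordinates. Then $A$ is the direct sum of its projections onto $S$ and $S^c$. Their dimensions add up to $\min(|S|,r+1)+\min(n-|S|,r+1)\ge r+2$, which exceeds $\dim A$.

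**Step 2: the higher coefficients of a competitor can be varied freely.** Let $(\tilde T,\tilde Q)$ be any $(k,r)$-factorization, with Taylor coefficients $\tilde t_m,\tilde q_m$, and put $\tilde a=\tilde t_1$ and $\tilde b=\tilde q_1$. There are subspaces $\tilde A,\tilde W\subset\mathbb R^n$ of dimensions exactly $r+1$ and $k$ such that $(\tilde q_m,\tilde t_m)\in\tilde A\times\tilde W$ for $m\ge2$. Fix bases, and let $\tilde x_m\in\mathbb R^d$ be the coordinates. Comparing coefficients of $u^m$ in $T\circ Q=\tilde T\circ\tilde Q$ gives
$$aq_m+b^mt_m=\tilde a\tilde q_m+\tilde b^m\tilde t_m+P_m\qquad(m\ge2), \tag{A.11}$$
where $P_m$ is an integer polynomial in the lower-order coefficients of the four series.

Choose $m_1\ge2$ so that $L_m$ is a direct sum for $m>m_1$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of the four bases and of all coefficients of order at most $m_1$. Put $\mathbb K_m=\mathbb K(\tilde x_{m_1+1},\dots,\tilde x_m)$.

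For $m>m_1$, the map $x_m\mapsto aq_m+b^mt_m$ has a left inverse with entries in $\mathbb K$. Applying it to (A.11) inductively gives $x_m=R_m(\tilde x_{m_1+1},\dots,\tilde x_m)$ for a polynomial map $R_m$ over $\mathbb K$. So $\mathbb K_m$ contains the entries of $x_2,\dots,x_m$. By (A4), its transcendence degree over $\mathbb Q$ is at least $d(m-1)$.

This degree is finite and increases by at most $d$ at each step. It must therefore increase by exactly $d$ at every step beyond some $m_0\ge m_1$. In other words, the entries of $(\tilde x_m)_{m>m_0}$ are algebraically independent over $\mathbb K_{m_0}$. After substituting $x_m=R_m$, the equations (A.11) are thus polynomial identities in these entries.

Consequently, we may replace $(\tilde x_m)_{m>m_0}$ by arbitrary real vectors. The maps $R_m$ then produce formal power series $T,Q$ with $T\circ Q=\tilde T\circ\tilde Q$ and $(q_m,t_m)\in A\times W$ for $m\ge2$. All coefficients of order at most $m_0$ are unchanged. Call any resulting $(T,Q,\tilde T,\tilde Q)$ a *matched quadruple*.

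**Step 3: comparison of derivatives.** Put $e=b/\tilde b$. We claim that every matched quadruple satisfies
$$Q'=\rho\,e\,\tilde Q'\quad\text{for a scalar formal series }\rho\text{ with }\rho(0)=1. \tag{A.12}$$
Let $\mathcal T$ be the range of the linear map
$$(\dot Q,\dot T)\longmapsto T'(Q)\,\dot Q+\dot T(Q),\qquad\dot Q\in u^{m_0+1}A[[u]],\quad\dot T\in s^{m_0+1}W[[s]].$$
If $(\dot Q,\dot T)\neq0$ has lowest order $j$, its image has leading term $(a\dot q_j+b^j\dot t_j)u^j$. This coefficient lies in $L_j$ and is nonzero, because the sum is direct. In particular, the map is injective.

Fix $\tilde y\in\tilde A$ and $m>m_0$. Replace $\tilde Q$ by $\tilde Q+\epsilon u^m\tilde y$, keeping $\tilde T$ fixed, and differentiate the matched quadruple at $\epsilon=0$. This gives
$$u^m\,\tilde T'(\tilde Q)\,\tilde y=T'(Q)\,\dot Q+\dot T(Q). \tag{A.13}$$
So the series $H=\tilde T'(\tilde Q)\tilde y$ satisfies $u^mH\in\mathcal T$ for all $m>m_0$.

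If a series with this property has leading term $yu^j$, then $y\in L_{m+j}$ for all $m>m_0$. By (F1), $y=ay_0$ with $y_0\in A$. Subtracting $u^jT'(Q)y_0$ preserves the property and raises the order. Iterating, we find $H\in T'(Q)A[[u]]$.

By the chain rule, $\Omega:=Q'/\tilde Q'$ equals $\tilde T'(\tilde Q)/T'(Q)$. We have just shown that $\Omega\tilde A\subset A[[u]]$. Since $\Omega(0)=e$, counting dimensions gives $e\tilde A=A$. Every coefficient of $\Omega/e$ therefore maps $A$ into itself, and (F2) proves (A.12).

**Step 4: conclusion.** Apply the variation of Step 3 to the original quadruple. Choose $\tilde y\in\tilde A$ not proportional to $\tilde b$, which is possible because $\dim\tilde A\ge2$. The left side of (A.13) equals $T'(Q)\,\rho\,e\,u^m\tilde y$, so injectivity gives $\dot Q=\rho\,e\,u^m\tilde y$. Differentiating (A.12) in $\epsilon$ gives
$$(\rho\,e\,u^m\tilde y)'=\dot\rho\,e\,\tilde Q'+\rho\,e\,(u^m\tilde y)',\qquad\text{that is,}\qquad\rho'\,u^m\,\tilde y=\dot\rho\,\tilde Q' .$$
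If $\rho'\neq0$, comparing leading coefficients would make $\tilde y$ proportional to $\tilde b$. So $\rho=1$, and $Q=e\tilde Q$ as power series. By analyticity, this holds on all of $[0,1]$. Evaluating at $u=1$ shows that every entry of $e$ is one. Hence $\tilde Q=Q$ and $\tilde T=T$. ∎

## References

1. C. Andréief. Note sur une relation entre les intégrales définies des produits des fonctions. *Mém. Soc. Sci. Phys. Nat. Bordeaux*, 1886.
2. A. Chakraborty and V. M. Panaretos. Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli*, 27, 2021.
3. E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10, 2004.
4. K. Han and H.-H. Huang. Low-rank regularization of global Fréchet regression models for distributional responses. arXiv:2505.04926, 2025.
5. A. Kneip and T. Gasser. Statistical tools to analyze data representing a sample of curves. *Ann. Statist.*, 20, 1992.
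6. D. Kozen and S. Landau. Polynomial decomposition algorithms. *J. Symbolic Comput.*, 7, 1989.
7. Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. arXiv:2210.07532, 2022.
8. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.
9. A. Petersen, X. Liu and A. A. Divani. Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *Ann. Statist.*, 49, 2021.
10. A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.*, 47, 2019.
11. J. F. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.*, 23, 1922.
12. D. Song and K. Han. Errors-in-variables Fréchet regression with low-rank covariate approximation. *Advances in Neural Information Processing Systems*, 36, 2023.
13. D. C. Tucker, Y. Wu and H.-G. Müller. Variable selection for global Fréchet regression. *J. Amer. Statist. Assoc.*, 118, 2023.
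14. H. Wagner and A. Kneip. Nonparametric registration to low-dimensional function spaces. *Comput. Statist. Data Anal.*, 138, 2019.
15. B. Yang, X. Fu, N. D. Sidiropoulos and K. Huang. Learning nonlinear mixtures: identifiability and algorithm. arXiv:1901.01568, 2019.
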